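# The Lifetime of Kernel Rescaling in Two-Timescale Langevin Training of Shallow Non-Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling theories describe a trained network by its initial kernel times one scalar. Adaptive theories predict that non-linear networks go beyond any such kernel. Both concern equilibrium, and we ask which state training reaches. We study one hidden layer with a smooth, bounded, odd activation, readout variance $N^{-\gamma}$, and width $N$ proportional to sample size and input dimension. The data are fixed and well conditioned, without outlying kernel residuals. Training is Langevin dynamics from the prior, on a squared loss with linearized tails, with a hidden layer that is faster than the readout by a large power of $N$.

For every $\gamma\in[1,2)$ and every load, we prove that the time-averaged predictor is that of the rescaled kernel for a time of at least $\exp(N^{2-\gamma}/\mathrm{polylog}\,N)$. What happens next depends on the second and fourth cumulants $k_2,k_4$ of one explicit random variable. If $1<\gamma<2$ and $k_4\ge cN$, the state found by training has vanishing posterior probability, and the first neuron specializes at a time $T$ with
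$$\log T=(1+o(1))\,\frac{3k_2}{2k_4}\,N^{2-\gamma}.$$
The escape rate has the same exponent for every polynomial ratio of learning rates. If $k_4\le-cN$, rescaling persists for a time $\exp(N/\mathrm{polylog}\,N)$. For a teacher $H_1+\epsilon H_3$, in a window of small $|\epsilon|$ and large load, the sign of $\epsilon$ selects between these two cases.

## 1 Introduction

There are two main descriptions of feature learning (FL) in Bayesian networks. In rescaling theories, the data enter through a scalar that multiplies the neural network Gaussian process (NNGP) kernel (Li & Sompolinsky, 2021; Pacelli et al., 2023). In adaptive theories, the kernel changes along directions selected by the task (Seroussi et al., 2023).

Rubin et al. (2025a) asked how both can be correct. They interpolated between standard scaling ($\gamma=1$) and mean-field scaling ($\gamma=2$), and reconciled the two mean predictors for linear networks. For non-linear networks their answer depends on the approximation. A cumulant expansion stopped at second order gives rescaling. A variational approximation instead predicts that the cubic part of a teacher $H_1+\epsilon H_3$ is learned from a number of samples at which no rescaled kernel learns it.

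This leaves open when the cumulant expansion can be trusted. It also leaves open whether Langevin training, which is used to test both theories, reaches the posterior that they describe. We show that the two questions have a common answer. The second cumulant determines the state that training reaches, and the fourth determines how long that state lasts.

Our results hold under the assumptions of Section 3: proportional sizes, well-conditioned and delocalized data, a bounded odd activation, and a loss with linear tails.

- **Rescaling at fixed readouts.** We prove the rescaled predictor for every readout vector of the relevant norm whose weight is spread over many neurons. We also compute the leading non-Gaussian force on each readout (Theorem 1).
- **Training finds this state.** With a sufficiently fast hidden layer, training from the prior reaches it at every load and for every $\gamma<2$. It remains there for a time of at least $\exp(N^{2-\gamma}/\mathrm{polylog}\,N)$ (Theorem 2).
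- **An exact lifetime.** For $1<\gamma<2$ and $k_4\ge cN$, we obtain the logarithm of the first specialization time with its constant. The corresponding escape exponent is the same for all polynomial ratios of learning rates (Theorem 2 and Corollary 3).
- **A sign effect.** For the teacher of Rubin et al. (2025a), in a window of small $|\epsilon|$ and large load, reversing $\epsilon$ changes $\log T$ from $N^{2-\gamma+o(1)}$ to at least $N^{1-o(1)}$ (Proposition 4).

## 2 Related works

Kernel rescaling was derived for linear networks by Li & Sompolinsky (2021), and Hanin & Zlokapa (2023) gave exact results in that setting. Its non-linear form rests on a Gaussian ansatz (Pacelli et al., 2023). Camilli et al. (2025) prove a Gaussian equivalence when the teacher is drawn from the student's prior. Our labels are deterministic.

Specialized neurons appear in the equilibrium theories of Rubin et al. (2024; 2025b) and van Meegen & Sompolinsky (2025). The closest work is Baglioni et al. (2026). Using approximate closures, replicas and sampling in standard scaling, they find that a few neurons condense out of a rescaled bulk at large load. They also observe chains trapped on metastable branches. The picture of a rescaled bulk competing with condensed neurons is theirs. We prove that training reaches the uncondensed branch, and we determine its lifetime as a function of $\gamma$.

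Tiwary et al. (2026) prove a logarithmic Sobolev inequality for shallow classification posteriors when $N\gg P^2$, or $N\gg P$ for orthonormal inputs, where $P$ is the sample size. Sharp metastability rates are known for spiked matrix models (Gheissari et al., 2026), and activated escape has been proposed as a mechanism for grokking (Ersoy & Wiesner, 2026). We know of no earlier proof of rescaling along the training path of a non-linear network at proportional width, or of a lifetime formula for it.

Our tools are classical. They include the inequality of Brascamp & Lieb (1976), the cavity method, the link between Stein kernels and cumulants (Nourdin & Peccati, 2010), stochastic averaging (Khasminskii, 1968), and comparison of one-dimensional diffusions (Ikeda & Watanabe, 1977).

## 3 Single hidden-layer network

Let $x_1,\dots,x_P\in\mathbb R^D$ be unit vectors, forming the rows of $X$, with labels $y\in\mathbb R^P$. The network and its prior are
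$$f(x)=\frac{F(x)}{\sqrt\chi},\qquad F(x)=\sum_{j=1}^Nw_j\,\phi(v_j\cdot x),\qquad w_j\sim\mathcal N(0,1/N),\quad v_j\sim\mathcal N(0,I_D).$$
The activation $\phi$ is odd and bounded, with bounded derivatives of all orders. Examples are erf and tanh.

The choice $\chi=N^{\gamma-1}$, with noise variance $\kappa/\chi$ for a fixed $\kappa>0$, gives the scaling family of Rubin et al. (2025a). We write $S=\sqrt\chi$, $Y=Sy$ and $L=\log N$.

**Data.** Let $G=XX^{\mathsf T}$. For $v\sim\mathcal N(0,I_D)$, let $C=\mathbb E\,\phi(Xv)\phi(Xv)^{\mathsf T}$ be the NNGP kernel matrix and $C(x)=\mathbb E\,\phi(v\cdot x)\phi(Xv)$. Put $b_z=(C+z)^{-1}y$. We assume, for a constant $K\ge1$:

- **(A1)** $N/K\le P,D\le KN$, $\ \|G\|\le K$, $\ C\succeq I/K$, $\ \sum y_\alpha^2\ge N/K$ and $\sum y_\alpha^4\le KN$.
- **(A2)** $|b_z|_\infty+|Gb_z|_\infty\le L^K$ for all $z\ge0$.

Test points follow a law $\mu$ on the unit sphere with $\int(x\cdot e)^4d\mu\le K|e|^4/N^2$ for all $e$. Since $K$ is arbitrary, the loads $P/N$ and $P/D$ can be arbitrarily large constants.

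**Training.** The loss $\rho$ is smooth and even, with $\rho(0)=0$ and $0\le\rho''\le1/\kappa$. It equals $\Delta^2/(2\kappa)$ for $|\Delta|\le R:=L^{K+4}$ and is affine for $|\Delta|\ge2R$. It therefore differs from the squared loss only beyond a diverging number of noise standard deviations.

The posterior is $\pi\propto e^{-U}$, where
$$U=\frac N2|w|^2+\frac12\sum_j|v_j|^2+\sum_\alpha\rho\big(Y_\alpha-F(x_\alpha)\big).$$
Training follows
$$dw=-\frac1N\nabla_wU\,dt+\sqrt{2/N}\,dW,\qquad dv=-\vartheta\,\nabla_vU\,dt+\sqrt{2\vartheta}\,dW'.\tag{1}$$
This process is reversible for $\pi$ at every hidden-layer speed $\vartheta>0$.

**Notation.** We fix $k$ sufficiently large in terms of $K$, set $\omega=L^{-k}$, and assume
$$1\le\chi\le\omega^{10}N.\tag{2}$$
This covers every $\gamma\in[1,2)$ and comes within a polylogarithmic factor of mean-field scaling.

We write $a\lesssim b$ for inequality up to a constant. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le L^{O(1)}b$ with an exponent independent of $k$. Thus $O_\prec(\omega^{1/4})=o(1)$. The symbol "poly" means $N^{O(1)}$. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one.

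## 4 Kernel rescaling at fixed readout weights

Rescaling theory has the order parameter $q=|w|^2$. Its predictor and action are
$$f_q(x)=C(x)\cdot(C+\kappa/q)^{-1}y,$$
$$\mathcal S(q)=q-\log q+\frac1N\Big[\log\det(qC+\kappa)+\chi\,y^{\mathsf T}(qC+\kappa)^{-1}y\Big].$$
The correction to this theory involves the random variable
$$y^{\mathsf T}C^{-1}\phi(Xv),\qquad v\sim\mathcal N(0,I_D).$$
Let $k_2=y^{\mathsf T}C^{-1}y\asymp N$ be its variance and $k_4$ its fourth cumulant. Lemma A.1 shows that $|k_4|\prec N$.

With $w_b^2=S/(\omega N)$, define the set of *uncondensed* readouts
$$\mathcal W=\Big\{w:\ S/L^3<|w|^2<SL,\quad|w|_4<2\omega,\quad\sum_j(w_j^2-w_b^2)_+<\omega^2S\Big\}.$$
Let $\langle\cdot\rangle$ denote the posterior average over the hidden layer at fixed $w$. Let $Z(w)$ be the prior average of $e^{-\sum\rho}$ at fixed $w$.

**Theorem 1.** *Assume (A1), (A2) and (2). Uniformly over $w\in\mathcal W$, with $q=|w|^2$:*

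*(i) $\|\langle f\rangle-f_q\|_{L^2(\mu)}\prec\omega$, and $\operatorname{Var}f(x)\prec1/S$ for every unit vector $x$.*

*(ii) With $c_1$ the standard Gaussian mean of $\phi'$,*
$$\langle v_i\rangle=w_i\Big[\frac Sq\,c_1X^{\mathsf T}b_{\kappa/q}+O_\prec(\omega\sqrt N)\Big].$$

*(iii) $\partial_{w_i}\log Z=Nw_i\lambda_i$, where*
$$\lambda_i=\bar\lambda+\frac{\chi^2k_4}{6Nq^4}\,w_i^2+O_\prec\Big(\omega^{1/2}\big(w_i^2+1/S\big)\Big).\tag{3}$$
*Here $\bar\lambda=1-1/q-\mathcal S'(q)+O_\prec(\omega)$ does not depend on $i$.*

The proof is in Appendix A. Parts (i) and (ii) show both descriptions at work in one non-linear network. All neurons shift along a common direction selected by the task, while the predictor is that of a rescaled kernel.

The precision in (3) matters. The prior force on a readout and the Gaussian part of the data force cancel up to relative order $1/S$, which can be almost as small as $N^{-1/2}$. The error in (3) lies below what survives this cancellation.

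## 5 Lifetime of the rescaled kernel across scaling regimes

Call $Q_*$ a *stable minimizer* of $\mathcal S$ if the following holds. For every $\delta>0$ there is $c>0$ such that, for large $N$, $\mathcal S'\le-c$ below $(1-\delta)Q_*$ and $\mathcal S'\ge c$ above $(1+\delta)Q_*$. When $\chi\to\infty$, this always holds for
$$Q=\sqrt{\chi k_2/N}.$$

Equation (3) suggests the answer. On the sphere $|w|^2=Q$, one readout feels the potential
$$\frac{Nw_i^2}{2Q}-\frac{\chi^2k_4}{24Q^4}\,w_i^4,$$
whose first term is the entropy of the sphere. For $k_4>0$, this potential has a barrier of height
$$\Lambda=\frac{3k_2}{2k_4}\,\frac N\chi.$$

Define the **specialization time** $T=\inf\{t:\max_i|w_i(t)|\ge\omega\}$. At this time one readout has reached $1/\mathrm{polylog}\,N$, whereas typical readouts are below $N^{-1/4}$.

We say that *rescaling holds up to time $t_1$* if the following hold uniformly for $L\le t\le t_1-1$:

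- $w(t)\in\mathcal W$ and $q(t)\asymp S$.
- The predictor and the order parameter satisfy
$$\Big\|\int_t^{t+1}\big(f-f_{q}\big)\,dt'\Big\|_{L^2(\mu)}\prec\omega,\qquad\log\frac{q(t+1)}{q(t)}=-2\int_t^{t+1}\mathcal S'(q)\,dt'+o(1).$$
- If $\mathcal S$ has a stable minimizer $Q_*$, then $q(t)=(1+o(1))Q_*$.

**Theorem 2.** *Assume (A1), (A2) and (2). Run (1) from the prior with $\vartheta=N^a$, where $a$ is a sufficiently large constant. Fix $c>0$. The following hold with high probability.*

*(a) $T\ge\exp(\omega^5N/\chi)$, and rescaling holds up to time $\exp(\omega^5N/\chi)$.*

*(b) If $k_4\le-cN$, then $T\ge\exp(\omega^5N)$, and rescaling holds up to time $\exp(\omega^5N)$.*

*(c) If $k_4\ge cN$ and $\chi\ge\omega^{-10}$, then rescaling holds up to time $T$, and*
$$\log T=(1+o(1))\,\Lambda.$$
*Moreover, for each $\delta>0$, the readouts stay for $L\le t\le e^{(1-\delta)\Lambda}$ in a fixed set $\mathcal W_0$ with $\pi(w\in\mathcal W_0)\le e^{-c'\omega^4N}$, where $c'>0$ is a constant.*

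The proof is in Appendix B. In case (c), a simulation shows a stationary predictor that agrees with rescaling theory, although it samples a region of negligible posterior mass. At the upper end of (2), $T$ is quasi-polynomial in case (c) and remains almost exponential in case (b).

The fast hidden layer is used to control the path from initialization. The barrier itself does not depend on it. Consider the region
$$\Omega=\{w\in\mathcal W,\ |w|_\infty<\omega,\ |v|<N^2\}.$$
Its *escape rate* $\nu(\vartheta)$ is the lowest Dirichlet eigenvalue on $\Omega$ of minus the generator of (1). It is the inverse mean exit time from the corresponding quasi-stationary distribution.

**Corollary 3.** *Assume (A1), (A2), (2), $k_4\ge cN$ and $\chi\ge\omega^{-10}$. For every $\vartheta$ with $|\log\vartheta|=O(\log N)$,*
$$-\log\nu(\vartheta)=(1+o(1))\,\Lambda.$$

This includes $\vartheta=D/N^\gamma$, which corresponds to equal learning rates in the parametrization of Rubin et al. (2025a).

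## 6 Directional feature learning in a teacher-student setting

Let the inputs be independent and uniform on the unit sphere, and let $\mu$ be uniform. For a unit vector $e_*$, take
$$y(x)=s+\epsilon H_3(s),\qquad s=\sqrt D\,e_*\cdot x,\qquad H_3(s)=s^3-3s.$$
Let $N\asymp D$ and $P/D\to\bar\alpha\in(0,\infty)$. Using standard Gaussian averages, put $c_3=\mathbb E\phi'''$ and $c_*^2=\mathbb E\phi^2-c_1^2$. Assume $c_1c_3\ne0$.

**Proposition 4.** *For fixed $\epsilon$ and $\bar\alpha$, the following hold with high probability over the data.*

*(i) Assumptions (A1) and (A2) hold for some constant $K$.*

*(ii) Uniformly in $q$, $\ \|f_q-y\|_{L^2(\mu)}^2\ge6\epsilon^2-o(1)$.*

*(iii) There is $M_0=M_0(\phi)$ such that, if $M_0/|\epsilon|\le\bar\alpha\le|\epsilon|^{-6/5}/M_0$, then $k_4/P$ lies between $\frac12$ and $\frac32$ times*
$$\frac{24\,\epsilon\,c_3}{c_*^2c_1^3}.$$
*In this window, also $|c_1^2X^{\mathsf T}C^{-1}y-\sqrt D\,e_*|\le\sqrt D/10$.*

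The proof is in Appendix C. The window in (iii) is non-empty for all sufficiently small $|\epsilon|>0$.

By (ii) and Theorem 2(a), the training of Theorem 2 does not learn the cubic component in polynomial time, at any fixed $P/D$ and any $\gamma<2$. This holds even though the teacher has a linear component along the same direction.

For erf, $c_1>0>c_3$. Inside the window and for $1<\gamma<2$, we obtain:

| Teacher | Fourth cumulant | Specialization time |
|---|---|---|
| $\epsilon<0$ | positive | $\log T=(1+o(1))\frac{3k_2}{2k_4}N^{2-\gamma}$ |
| $\epsilon>0$ | negative | $\log T\ge N/\mathrm{polylog}\,N$ |

In the first case, Theorem 1(ii) shows that the escaping neuron aligns with the teacher. At time $T$, its overlap $|\langle v_i\rangle\cdot e_*|/\sqrt D$ is of order $\omega$, compared with $D^{-1/2}$ under the prior.

## 7 Discussion

In the setting studied here, kernel rescaling is the asymptotically exact description of the predictor that training reaches, at every load. This remains true when the posterior lies elsewhere. The scaling exponent $\gamma$ controls the barrier to leaving that state. The first term omitted from the Gaussian cumulant expansion gives the height of the barrier.

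The results have four limits:

- We stop at the first specialized neuron. We do not prove that the cubic component is learned afterwards.
- The result from initialization needs a fast hidden layer. For other learning rates we determine only the escape rate.
- The loss has linear tails, and (A1) excludes inputs with a diverging spectral spike.
- Mean-field scaling is approached only up to logarithms.

All statements are asymptotic. They do not contradict the experiment of Rubin et al. (2025a) at $D=30$, which uses a negative $\epsilon$.

**Outlook.** Repeating that experiment with both signs of $\epsilon$ and increasing $D$ would test the sign effect. The next mathematical step is to follow the network as further neurons specialize and deplete the bulk.

## References

- Abdesselam, A. and Rivasseau, V. Trees, forests and jungles: a botanical garden for cluster expansions. In *Constructive Physics*, Springer, 1995.
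- Baglioni, P., Corti, A., Gherardi, M., Ingrosso, A., Keup, C., Pacelli, R. and Rotondo, P. Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680, 2026.
- Brascamp, H. J. and Lieb, E. H. *J. Funct. Anal.* 22, 366, 1976.
- Camilli, F., Tieplova, D., Bergamin, E. and Barbier, J. COLT 2025, arXiv:2505.03577.
- El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.* 38, 1, 2010.
- Ersoy, I. T. and Wiesner, K. Noise-driven escape from metastable phases explains grokking in deep neural networks. arXiv:2606.17120, 2026.
- Gheissari, R., Grant, C. and Yu, T. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008, 2026.
- Hanin, B. and Zlokapa, A. *PNAS* 120, e2301345120, 2023.
- Ikeda, N. and Watanabe, S. *Osaka J. Math.* 14, 619, 1977.
- Khasminskii, R. Z. *Kybernetika* 4, 260, 1968.
- Li, Q. and Sompolinsky, H. *Phys. Rev. X* 11, 031059, 2021.
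- Nourdin, I. and Peccati, G. Cumulants on the Wiener space. *J. Funct. Anal.* 258, 3775, 2010.
- Pacelli, R., Ariosto, S., Pastore, M., Ginelli, F., Gherardi, M. and Rotondo, P. *Nat. Mach. Intell.* 5, 1497, 2023.
- Rubin, N., Seroussi, I. and Ringel, Z. Grokking as a first order phase transition in two layer networks. ICLR 2024.
- Rubin, N., Fischer, K., Lindner, J., Dahmen, D., Seroussi, I., Ringel, Z., Krämer, M. and Helias, M. From kernels to features: a multi-scale adaptive theory of feature learning. ICML, arXiv:2502.03210, 2025a.
- Rubin, N., Davidovich, O. and Ringel, Z. Mitigating the curse of detail. arXiv:2512.04165, 2025b.
- Seroussi, I., Naveh, G. and Ringel, Z. *Nat. Commun.* 14, 908, 2023.
- Tiwary, N., Jhajharia, M. and Banerjee, A. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.
- van Meegen, A. and Sompolinsky, H. *Nat. Commun.* 16, 3354, 2025.

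## A Statistics at fixed readout weights

Products of vectors are entrywise, and $[a]$ is the diagonal matrix with diagonal $a$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The entrywise square $G^{\circ2}$ satisfies $\|G^{\circ2}\|\le\|G\|$.

### A.1 Convexity, integration by parts and cavity systems

Let $|w|_\infty\le2\omega$, and allow any label vector $Y'$ of polynomial norm in place of $Y$. Write $F$ for the vector of training outputs, and set
$$h_j=Xv_j,\quad\Delta=Y'-F,\quad r=\rho'(\Delta),\quad M=[\rho''(\Delta)],\quad\bar r=\langle r\rangle,\quad J=\partial F/\partial v.$$
We always have $|r|_\infty\prec1$. The Hessian in the hidden weights is
$$\nabla_v^2U=I-\mathcal R+J^{\mathsf T}MJ,\qquad\|\mathcal R\|\prec\omega,\tag{4}$$
because $\mathcal R$ is block diagonal with blocks $w_jX^{\mathsf T}[r\phi''(h_j)]X$.

The conditional posterior is therefore strongly log-concave, and Lipschitz functions of $v$ are sub-Gaussian. The Brascamp–Lieb inequality, $\operatorname{Var}g\le\langle\nabla g^{\mathsf T}(\nabla_v^2U)^{-1}\nabla g\rangle$, gives
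$$\operatorname{Var}g(v,r)\le\big\langle2|\partial_vg|^2+\partial_rg^{\mathsf T}M\,\partial_rg\big\rangle.\tag{5}$$
In particular, each $r_\alpha$ satisfies a Poincaré inequality with constant $1/\kappa$, so it has exponential tails about its mean. The response matrix satisfies
$$B:=\frac{\partial\bar r}{\partial Y'}=\langle M\rangle-\operatorname{Cov}(r),\qquad0\preceq B\preceq I/\kappa.$$

For a standard normal $g$, define
$$\psi(h)=\int_0^1\mathbb E\,\phi'\big(sh+\sqrt{1-s^2}\,g\big)\,ds.$$
This function is bounded with bounded derivatives, has Gaussian mean $c_1$, and solves $h\psi-\psi'=\phi$. Put
$$\tau(h)=[\psi(h)]\,G\,[\phi'(h)],\qquad\tau_j=\tau(h_j),\qquad\Theta=\sum_jw_j^2\tau_j.$$
Integration by parts in $v_j$ along $x_\alpha$ gives, for a smooth observable $g$,
$$\langle\phi(h_{j\alpha})g\rangle=\langle\psi(h_{j\alpha})\,x_\alpha\cdot\nabla_{v_j}g\rangle+w_j\langle g\,(\tau_jr)_\alpha\rangle.\tag{6}$$
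Taking $g=1$ gives $\langle F\rangle=\langle\Theta r\rangle$. Under the prior, (6) gives $\mathbb E\tau=C$. Hence $\|\tau\|,\|C\|\lesssim1$.

Conditionally on $v_j$, the other neurons form a *cavity system*, with $w_j$ set to zero and labels $Y'-w_j\phi(h_j)$. Let $m_j(v_j)$ and $B_j(v_j)$ be its mean residual and its response. The marginal law of $v_j$ has log-gradient $-v_j+w_jX^{\mathsf T}(\phi'(h_j)m_j)$. Since $\bar r=\langle m_j\rangle$,
$$|m_j-\bar r|\lesssim|w_j|\sqrt N\,\sup\|B_j\|\lesssim|w_j|\sqrt N,\tag{7}$$
where the supremum is over the convex hull of the cavity labels.

Finally, $\partial_{w_i}\log Z=\langle r\cdot\phi(h_i)\rangle$. Applying (6) with $g=r_\alpha$ shows that this equals $Nw_i\lambda_i$, where
$$N\lambda_i=\langle r^{\mathsf T}\tau_ir-\operatorname{tr}\tau_iM\rangle=\langle m_i^{\mathsf T}\tau_im_i-\operatorname{tr}\tau_iB_i\rangle.\tag{8}$$

### A.2 Expansion for one neuron

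**Lemma A.1.** *Let $w$ be a scalar with $|w|\le2\omega$. Suppose the law of $v$ has log-gradient $-v+wX^{\mathsf T}(\phi'(h)m(v))$, where $h=Xv$, the map $m$ is $O(1)$-Lipschitz, and $|m|_\infty\prec1$. Let $|b|_\infty+|Gb|_\infty\prec1$. Put $\varepsilon=\sup|m-b|/\sqrt N$ and $\delta\tau=\mathbb E\tau(h)-C$. There is a coupling with a standard Gaussian $v^0$, with $h^0=Xv^0$, such that:*

*(a) $|v-v^0|\prec|w|\sqrt N$ almost surely, and $\|\delta\tau\|_F\prec|w|\sqrt N$. If $|d|_\infty\prec1$, then*
$$|d^{\mathsf T}\delta\tau\,d|+|d^{\mathsf T}\delta\tau\,b|+|b^{\mathsf T}\delta\tau\,d|\prec|w|\sqrt N\,|d|.$$

*(b) $\max_\alpha\|h_\alpha-h^0_\alpha\|_{L^2}\prec|w|\big(1+(|w|+\varepsilon)\sqrt N\big)$.*

*(c) The fourth cumulant $\kappa_4$ of $b\cdot\phi(h^0)$ satisfies $|\kappa_4|\prec N$, and*
$$b^{\mathsf T}\delta\tau\,b=\tfrac16\kappa_4w^2+O_\prec\big(N(|w|\varepsilon+|w|^3)\big).$$

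*Proof.* Let $v^0(t)$ be a stationary Ornstein–Uhlenbeck process, and write $\mathcal Ig(t)=\int_{-\infty}^te^{s-t}g(s)\,ds$. The equation
$$v=v^0+w\,\mathcal I\,X^{\mathsf T}\big(\phi'(h)m(v)\big)\tag{9}$$
is a contraction for $v-v^0$ in the supremum norm. Its solution is the stationary Langevin process of the given law. This defines the coupling and gives $|v-v^0|\prec|w|\sqrt N$.

For $g\in\{\phi',\psi\}$, coordinate $\alpha$ of $G(b\,g(h^0))$ has mean $c_1(Gb)_\alpha$ and Lipschitz constant $O(|b|_\infty)$ in $v^0$. By Gaussian concentration, the sup norms of these vectors are $\prec1$ in every fixed moment. The same holds for $p=\mathcal IG(b\phi'(h^0))$.

(a) Let $\delta\psi=\psi(h)-\psi(h^0)$, and define $\delta\phi'$ likewise. Then
$$\tau(h)-\tau(h^0)=[\delta\psi]G[\phi'(h^0)]+[\psi(h)]G[\delta\phi']=[\psi(h^0)]G[\delta\phi']+[\delta\psi]G[\phi'(h)].$$
The Frobenius bound follows because the rows of $G$ have bounded norm. For $d^{\mathsf T}\delta\tau\,d$, use the sup norm on the copy of $d$ adjacent to the difference. For $d^{\mathsf T}\delta\tau\,b$ use the first decomposition, and for $b^{\mathsf T}\delta\tau\,d$ the second, together with the sup-norm bounds just proved.

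(b) Equation (9) gives $|h-h^0-wp|\prec|w|(|w|+\varepsilon)\sqrt N$.

(c) Replacing $m$ by $b$ in (9) moves $h$ by $O_\prec(|w|\varepsilon\sqrt N)$, and $b^{\mathsf T}\tau(h)b$ is $O_\prec(\sqrt N)$-Lipschitz. We may therefore assume $m\equiv b$. Iterating (9) once more gives
$$h-h^0=wp+w^2p'+e,\qquad p'=\mathcal IG\big(b\phi''(h^0)p\big),$$
with $|p'|\prec\sqrt N$ and $|e|\prec|w|^3\sqrt N$ in every fixed moment. For $g\in\{\phi',\psi\}$, Taylor's formula gives
$$\delta g=wg'p+w^2\big(g'p'+\tfrac12g''p^2\big)+O_\prec(|w|^3N)\ \text{ in }\ell^1,\qquad\delta g=wg'p+O_\prec(w^2\sqrt N)\ \text{ in }\ell^2,$$
with derivatives evaluated at $h^0$. Now
$$b^{\mathsf T}(\tau(h)-\tau(h^0))b=(b\,\delta\psi)\cdot G(b\phi'(h^0))+(b\,\delta\phi')\cdot G(b\psi(h^0))+(b\,\delta\psi)\cdot G(b\,\delta\phi').$$
Use the $\ell^1$ expansion in the first two terms and the $\ell^2$ expansion in the third. This yields
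$$b^{\mathsf T}\delta\tau\,b=wA_1+w^2A_2+O_\prec(N|w|^3),$$
where $A_1,A_2$ do not depend on $w$ and $|A_2|\prec N$.

The law of $v$ is now the Gaussian tilted by $e^{wb\cdot\phi(h)}$. Integration by parts as in (6) gives
$$\frac d{dw}\log\mathbb Ee^{wb\cdot\phi(h^0)}=w\,b^{\mathsf T}(C+\delta\tau)b.$$
Odd cumulants vanish because $\phi$ is odd. Comparing Taylor coefficients at $w=0$ gives $A_1=0$ and $A_2=\kappa_4/6$. ∎

### A.3 Mean residual and response

Fix $w\in\mathcal W$ and $q=|w|^2$. Put
$$\eta=\omega/\sqrt S,\qquad B^0=(qC+\kappa)^{-1},\qquad r^0=B^0Y=(S/q)\,b_{\kappa/q}.$$
By (A2), $r^0$ is an admissible vector $b$ in Lemma A.1, and $\kappa|r^0|_\infty\le R/4$.

Call $j$ a *bulk* neuron if $w_j^2\le2w_b^2$. The other neurons satisfy $\sum w_j^2\le2\omega^2S$. By (2), $w_b\le\eta$. Cauchy–Schwarz then gives
$$\sum_j|w_j|^3\lesssim w_bq+\omega^3\sqrt S\prec\eta S.\tag{10}$$

**Lemma A.2.** *Consider the system with readouts $w\in\mathcal W$, or with one of these readouts set to zero. Let its labels satisfy $|Y'-Y|\lesssim\omega\sqrt N$. Then*
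$$|\bar r-r^0|\prec\eta\sqrt N,\qquad\|B\|\prec1/S,\qquad\|B-B^0\|_1\prec\omega^{1/2}N/S.$$

*Proof.* Deleting a readout changes $|w|^2$ by $O(\omega^2)$, which is absorbed in the errors below. Write $d=\bar r-r^0$, $\bar\Theta=\langle\Theta\rangle$ and $\delta\Theta=\Theta-\bar\Theta$.

**Step 1: the mean.** We use the exponential tails of $r_\alpha$ and the bound $|\Delta|\le\mathrm{poly}$.

- If $\kappa|\bar r_\alpha|\le R/2$, then $|\Delta_\alpha|\le R$ outside an event of probability $e^{-cR}$.
- Otherwise $|d_\alpha|\ge1$, and $d_\alpha$ has the sign of $\bar r_\alpha$. Outside an event of probability $e^{-cR}$, $\Delta_\alpha$ has that sign too, and $|\Delta_\alpha|\ge\kappa|r_\alpha|$.

Consequently,
$$d\cdot(\langle\Delta\rangle-\kappa\bar r)\ge-N^{-8},\qquad\kappa\operatorname{tr}\langle M\rangle\ge P-|d|^2-1.\tag{11}$$

By (7) and (10), $\langle F\rangle=\sum w_j^2\langle\tau_jm_j\rangle=\bar\Theta\bar r+O_\prec(\eta S\sqrt N)$. Subtracting $Y=(qC+\kappa)r^0$ from $Y'=\langle\Delta\rangle+\langle F\rangle$ gives
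$$(\langle\Delta\rangle-\kappa\bar r)+(qC+\kappa)d+\sum_jw_j^2\,\delta\tau_j\,(r^0+d)=O_\prec(\eta S\sqrt N).$$
Take the inner product with $d$. By (10), (11) and Lemma A.1(a),
$$q|d|^2\prec\eta S\sqrt N\,|d|+N^{-8}.$$
Hence $|d|\prec\eta\sqrt N$.

**Step 2: bulk neurons.** For a bulk neuron, apply Lemma A.1(b) with $b=r^0$ and $\varepsilon\prec\eta$:
$$\max_\alpha\|h_{j\alpha}-h_\alpha^0\|_{L^2}\prec w_b+w_b\eta\sqrt N\prec\omega^{1/2}.$$
For a bounded Lipschitz function $g$ and any fixed vector $a$, it follows that
$$\mathbb E\big|a\,(g(h_j)-g(h^0))\big|\prec\omega^{1/2}|a|.$$
Thus a matrix $\langle[g_1(h_j)]G'[g_2(h_j)]\rangle$, with $\|G'\|\lesssim1$ and $g_1,g_2$ bounded and Lipschitz, is within $O_\prec(\omega^{1/2})$ of its prior value in operator norm. The other neurons have total weight $O(\omega^2S)$. In particular,
$$\|\bar\Theta-qC\|\prec\omega^{1/2}S.\tag{12}$$

**Step 3: upper bound on $B$.** For a vector field $V$, put $V^*=V\cdot\nabla_vU-\operatorname{div}V$. Integration by parts gives
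$$\langle gV^*\rangle=\langle V\cdot\nabla g\rangle,\qquad\langle(V^*)^2\rangle=\big\langle V^{\mathsf T}\nabla_v^2U\,V+\operatorname{tr}(\nabla V)^2\big\rangle.\tag{13}$$
Apply $\operatorname{Var}g\ge2\langle gV^*\rangle-\langle(V^*)^2\rangle$ to $g=-e\cdot r$, for $e\in\mathbb R^P$. With (4), we obtain
$$e^{\mathsf T}Be\le\big\langle(e-JV)^{\mathsf T}M(e-JV)+V^{\mathsf T}(I-\mathcal R)V+\operatorname{tr}(\nabla V)^2\big\rangle.\tag{14}$$
Choose $V_j=w_jX^{\mathsf T}(a\psi(h_j))$, with $a=(\bar\Theta^{\mathsf T}+\kappa)^{-1}e$. Then $e-JV=\kappa a-\delta\Theta^{\mathsf T}a$.

The Jacobian of $\tau_j^{\mathsf T}a$ in $v_j$ has Frobenius norm $O(|a|)$. Applying (5) to each coordinate gives $\langle|\delta\Theta^{\mathsf T}a|^2\rangle\lesssim|w|_4^4|a|^2$. The first term in (14) is therefore at most $(\kappa+O(\omega^4))|a|^2$.

For the remaining terms,
$$|V_j|^2+\operatorname{tr}(\nabla V_j)^2=w_j^2\,a^{\mathsf T}\big([\psi]G[\psi]+[\psi']G^{\circ2}[\psi']\big)a.$$
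By (13) for the Gaussian measure and $h\psi-\psi'=\phi$, the prior mean of this expression is $w_j^2a^{\mathsf T}Ca$. Step 2 now gives
$$e^{\mathsf T}Be\le a^{\mathsf T}(qC+\kappa)a+O_\prec(\omega^{1/2}S)|a|^2.$$
By (12), $|a-B^0e|\prec\omega^{1/2}|e|/S$. Thus
$$B\preceq B^0+\varepsilon_1I,\qquad0\le\varepsilon_1\prec\omega^{1/2}/S.\tag{15}$$
In particular, $\|B\|\prec1/S$.

**Step 4: a matching trace bound.** Put $\xi=r-\bar r$. Summing (6) with $g=\xi_\alpha$ gives
$$\langle F\cdot\xi\rangle=\langle\xi^{\mathsf T}\Theta r-\operatorname{tr}\Theta M\rangle=-\operatorname{tr}\bar\Theta B+\langle\xi^{\mathsf T}\delta\Theta\,r-\operatorname{tr}\delta\Theta\,M\rangle.$$
For sign vectors $a,a'$, the function $a^{\mathsf T}\Theta a'$ is $O(\sqrt N|w|_4^2)$-Lipschitz in $v$. Sub-Gaussian concentration over the $4^P$ pairs gives $\langle\max_{a,a'}a^{\mathsf T}\delta\Theta a'\rangle\lesssim\omega^2N$. Also $\langle|\delta\Theta_{\alpha\alpha}|\rangle\lesssim\omega^2$. Since $|\xi|_\infty,|r|_\infty\prec1$, the last average in the display is $O_\prec(\omega^2N)$.

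The function $\rho'$ is non-decreasing and $1/\kappa$-Lipschitz, so
$$\langle F\cdot\xi\rangle=-\sum_\alpha\operatorname{Cov}(\Delta_\alpha,r_\alpha)\le-\kappa\operatorname{tr}\operatorname{Cov}(r)=-\kappa\operatorname{tr}\langle M\rangle+\kappa\operatorname{tr}B.$$
Combining this with (11), (12) and (15) yields
$$\operatorname{tr}\big((qC+\kappa)B\big)\ge P-O_\prec(\omega^{1/2}N).$$
The positive semidefinite matrix $B'=B^0+\varepsilon_1I-B$ therefore satisfies $\operatorname{tr}((qC+\kappa)B')\prec\omega^{1/2}N$. Hence $\operatorname{tr}B'\prec\omega^{1/2}N/S$, which gives the trace-norm bound. ∎

### A.4 Proof of Theorem 1

**The force.** Lemma A.2 applies to every cavity system in (8). With Lemma A.1(a),
$$\langle\operatorname{tr}\tau_iB_i\rangle=\operatorname{tr}CB^0+O\big(\|\delta\tau_i\|_F\|B^0\|_F\big)+O_\prec(\omega^{1/2}N/S)=\operatorname{tr}CB^0+O_\prec(\omega^{1/2}N/S).$$
The first inequality in (7) now gives $|m_i-\bar r|\prec\omega\sqrt N/S$. Replacing $m_i$ by $\bar r$ in the quadratic term of (8) therefore costs $O_\prec(\omega N/S)$.

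Take $b=(S/q)b_0$, so that $|b-r^0|\prec\sqrt N/S$. Apply Lemma A.1(a) and (c), with $d=\bar r-b$ and $\varepsilon\prec\eta+1/S$:
$$\bar r^{\mathsf T}\delta\tau_i\,\bar r=\frac{\chi^2k_4}{6q^4}w_i^2+O_\prec\Big(N|w_i|\big(\eta+1/S+w_i^2\big)\Big).$$
Since $|w_i|\eta\le\omega(w_i^2+1/S)$, this proves (3) with
$$N\bar\lambda=\bar r^{\mathsf T}C\bar r-\operatorname{tr}CB^0.$$
Replacing $\bar r$ by $r^0$ changes $\bar\lambda$ by $O_\prec(\omega)$ and gives $1-1/q-\mathcal S'(q)$.

**The hidden weights and the predictor.** Put $g_j=X^{\mathsf T}(\phi'(h_j)m_j)$ and $g^0=X^{\mathsf T}(\phi'(h^0)r^0)$. Under the coupling of Lemma A.1,
$$|g_j|\prec\sqrt N,\qquad|g_j-g^0|+|v_j-v^0|\prec\omega\sqrt N.$$
The log-gradient of the law of $v_j$ has mean zero. So $\langle v_j\rangle=w_j\langle g_j\rangle$, which proves (ii).

Integration by parts along a unit vector $x$ gives
$$\langle F(x)\rangle=\sum_jw_j^2\langle\psi(v_j\cdot x)\,x\cdot g_j\rangle,\qquad C(x)\cdot r^0=\mathbb E\big[\psi(v^0\cdot x)\,x\cdot g^0\big].$$
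By the fourth-moment condition on $\mu$, each average in the sum is within $O_\prec(\omega)$ of $C(x)\cdot r^0$ in $L^2(\mu)$. Dividing by $S$ proves the first claim in (i). Finally, (5) gives $\operatorname{Var}f(x)\lesssim q/\chi\prec1/S$. ∎

## B Training dynamics

### B.1 Averaging over exponentially long times

**Lemma B.1.** *Let $g(w,v)$ take values in a Hilbert space and be poly-Lipschitz on $\{|w|_\infty\le2\omega\}$. Let $\vartheta=N^a$ with $a$ sufficiently large, and let $|v(0)|\le N^2$. With high probability, uniformly in the starting point, the following hold until time $e^N$ or until $|w|_\infty$ exceeds $2\omega$:*
$$|v(t)|\le|v(0)|+N^{3/2},\qquad\Big\|\int_t^{t'}(g-\langle g\rangle)\,dt''\Big\|\le N^{-11}\quad\text{for }0\le t'-t\le1.$$

*Proof.* The process $v$ is an Ornstein–Uhlenbeck process of rate $\vartheta$ in dimension $O(N^2)$, with an additional drift of norm $O_\prec(\vartheta N)$. Gaussian tails and a union bound give the first claim.

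Divide time into blocks of length $\delta_0=N^{-a'}$. In each block, $w$ moves by at most $\mathrm{poly}\cdot\sqrt{\delta_0}$, except with probability $e^{-N^2}$.

Let $v'$ solve the hidden-layer equation with $w$ frozen at the start of the block, using the same initial point and noise as $v$. By (4), this equation contracts at rate $\vartheta/2$. Hence $|v-v'|\le\mathrm{poly}\cdot\sqrt{\delta_0}$. The same coupling shows that $\langle g\rangle$ is poly-Lipschitz in $w$.

Consider the block average of $g-\langle g\rangle$ for the frozen process. Contraction makes its correlations decay at rate $\vartheta/2$, so its second moment is at most $\mathrm{poly}/(\vartheta\delta_0)$. Contraction also shows that it is $\mathrm{poly}/\sqrt{\vartheta\delta_0}$-Lipschitz under Cameron–Martin shifts of the noise. By Gaussian concentration, its norm is at most $\mathrm{poly}/\sqrt{\vartheta\delta_0}$, except with probability $e^{-N^2}$.

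None of these polynomials depends on $a$ or $a'$. Choose $a'$ large, then $a$ large, and take a union bound over the blocks. Incomplete blocks contribute at most $\mathrm{poly}\cdot\delta_0$. ∎

Apply the lemma to $g=f\in L^2(\mu)$. With Theorem 1(i), this gives the claim about the predictor for as long as $w\in\mathcal W$.

Apply it also to $g=(r\cdot\phi(h_i)/N)_i$, and set
$$\zeta(t)=\int_0^te^{t'-t}(g-\langle g\rangle)\,dt',\qquad\tilde w=w-\zeta.$$
Then $|\zeta|\lesssim N^{-11}$. Since $|\lambda_i|\prec1$ by (8),
$$d\tilde w_i=\big[(\lambda_i-1)\tilde w_i+O(N^{-10})\big]dt+\sqrt{2/N}\,dW_i.\tag{16}$$
From now on, we stop the process at the first failure of any estimate already shown to hold with high probability.

### B.2 Entry into the uncondensed set

Initially, with high probability, $q\in[\frac12,2]$, $\max w_i^2\le4L/N$ and $|v|\le N^2/2$. Let $t_0$ be the first time that $q\ge S/L^2$. We claim that
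$$t_0=o(1),\qquad\max_iw_i^2\lesssim Lq/N\quad\text{on }[0,t_0].\tag{17}$$
By (2), this implies $w(t_0)\in\mathcal W$.

If $t_0>0$, then $S\ge L^2/2$. Consider any $w$ with $|w|_\infty\le2\omega$ and $q\le S/L^2$. Equations (7) and (8), with Lemma A.1(a) for $d=\bar r$, give
$$\lambda_i=\bar r^{\mathsf T}C\bar r/N+O(1).$$
Suppose that $|\bar r|^2\le L^3N$. Then $\langle|r|^2\rangle\lesssim L^3N$, so $|\langle F\rangle|=|\langle\Theta r\rangle|\lesssim S\sqrt{N/L}$. Also $\sum_\alpha\operatorname{Var}F_\alpha\lesssim qN$. Hence $\langle|F|^2\rangle=o(S^2N)$.

By (A1), a positive fraction of the labels satisfy $|Y_\alpha|\gtrsim S$. It follows that $\langle|r|^2\rangle\gtrsim N\min(S,R)^2\gtrsim L^4N$, a contradiction.

Thus $\lambda_i-1\gtrsim L^3$ and $|\lambda_i-\lambda_j|\lesssim1$ before $t_0$. With $E_i(t)=\exp\int_0^t(\lambda_i-1)\,dt'$, equation (16) gives
$$\tilde w_i(t)=E_i(t)\big(w_i(0)+o(N^{-1/2})\big)$$
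uniformly in $i$ and $t$, with high probability. Indeed, the stochastic integral inside the bracket has quadratic variation $O(1/(NL^3))$. The growth of $E_i$ forces $t_0=O(L^{-2})$, and therefore $E_i/E_j=1+o(1)$. This proves (17), which also keeps $|w|_\infty$ below $\omega$.

### B.3 Radial and angular motion

Let $T_1$ be the first time after $t_0$ at which $w\notin\mathcal W$ or $|w|_\infty=\omega$, capped at $e^{\omega N}$. All statements below concern times up to $T_1$.

**Radius.** By Itô's formula and (3), $\log|\tilde w|^2$ has drift $-2\mathcal S'(q)+o(1)$ and quadratic variation $O_\prec(1/N)$ per unit time. With high probability, its martingale part varies by at most $\omega^{1/4}$ on every unit interval up to $e^{\omega N}$. This proves the stated equation for $\log q$.

In the expression
$$-\mathcal S'(q)=\frac1q-1+\frac{r^{0\mathsf T}Cr^0}N-\frac{\operatorname{tr}CB^0}N,$$
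the third term is $\asymp\chi/(1+q)^2$, and the last is $O(1/(1+q))$. So, for a small constant $c_0$,
$$\mathcal S'\le-1\ \text{ for }q\le c_0S,\qquad\mathcal S'\ge\tfrac12\ \text{ for }q\ge S/c_0.$$
If $\chi\to\infty$, then $\mathcal S'(q)=1-(Q/q)^2+o(1)$ between these values, so $Q$ is a stable minimizer.

It follows that $S/(2L^2)\le q\lesssim S$ throughout. In particular, the process does not leave $\mathcal W$ through its bounds on $q$. Within time $O(\log L)$, $q$ enters a range $q\asymp S$ and remains there. The same holds for any fixed relative neighborhood of a stable minimizer.

**Direction.** We remove the common rate $\bar\lambda$ exactly. Define a scale $\sigma$, a clock $s$ and a vector $u$ by
$$\sigma(t_0)^2=\frac N{|\tilde w(t_0)|^2},\qquad\frac{d\sigma}{dt}=-\sigma\Big(\bar\lambda-1+\frac{\sigma^2}N\Big),\qquad ds=\frac{\sigma^2}N\,dt,\qquad u=\sigma\tilde w.$$
Put $z_i=u_i^2$ and $n=N/\chi\ge\omega^{-10}$. While $|u|^2/N\in[\frac12,2]$, equation (16) becomes
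$$dz_i=\big[2+o(1)-2z_i(1-e_i)\big]ds+\sqrt{8z_i}\,d\tilde W_i,\qquad e_i=\frac{N(\lambda_i-\bar\lambda)}{\sigma^2},\tag{18}$$
with independent Brownian motions $\tilde W_i$. By (3),
$$e_i=\Big[\frac{N^2}{|u|^4}\frac{Q^2}{q^2}\,\beta+O_\prec\Big(\frac{\omega^{1/2}}n\Big)\Big]z_i+o(1),\qquad\beta=\frac{k_4}{6nk_2}.\tag{19}$$
Moreover,
$$\Big|\sum_ie_iz_i\Big|\le N\sum_i\tilde w_i^2|\lambda_i-\bar\lambda|\prec\omega^{1/2}N.$$
So $|u|^2$ has drift $2(N-|u|^2)+o(N)$ and quadratic variation $O(N)$ per unit of $s$. The martingale estimate used for the radius gives $|u|^2=(1+o(1))N$ throughout.

Hence $ds=(1+o(1))\,dt/q$, and the two clocks differ by at most a polynomial factor. Also $w_i^2=(1+o(1))qz_i/N+O(N^{-10})$. For sums over any set of neurons, it follows that
$$\sum w_i^4\prec\frac\chi{N^2}\Big(N+\sum z_i^2\Big),\qquad\sum(w_i^2-w_b^2)_+\prec\frac SN\sum(z_i-L^4)_+.\tag{20}$$

### B.4 Comparison with independent diffusions

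Consider the diffusion
$$dz=(m-2z\,a(z))\,ds+\sqrt{8z}\,d\tilde W,\qquad m\in\{1,3\}.\tag{21}$$
Its *potential* $A$ is defined by $A'=a/2$. Its scale density is $z^{-m/4}e^{A}$, and its speed density is proportional to $z^{m/4-1}e^{-A}$.

**Lemma B.2.** *Fix $\delta\in(0,\frac12]$ and let $1\le\ell\le N$. Let $a$ be Lipschitz with $\delta\le a(z)\le2+z$, and normalize $A(\ell)=0$. Let $\bar z_1,\dots,\bar z_N$ be independent stationary solutions of (21) with $m=3$, reflected at $\ell$.*

*(a) For $z\le2N$, the probability that $\bar z_i\ge z$ at some time in a given interval of length $s_0\ge1$ is at most $\mathrm{poly}\cdot s_0e^{-A(z)}$.*

*(b) If $L^2\le H\le N$, then with high probability $\sum_i(A(\bar z_i)-L^2)_+\le3H$ for all $s\le e^H$.*

*Proof.* The integral of $z^{-1/4}e^{-A}$ over $[\ell,\infty)$ is at least $1/\mathrm{poly}$, and $A'\ge\delta/2$. Hence $\Pr(A(\bar z_i)>h)\le\mathrm{poly}\cdot e^{-h}$. This gives
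$$\mathbb E\exp\big(\tfrac12(A(\bar z_i)-L^2)_+\big)\le1+1/N.$$
By independence, the sum in (b) exceeds $3H-1$ at a fixed time with probability $O(e^{-3H/2})$.

Take a time grid of sufficiently small inverse-polynomial mesh. In a given cell, outside an event of probability $e^{-N^3}$, every $\bar z_i$ stays below $N^5$ and every $A(\bar z_i)$ varies by at most $1/N$. A union bound over the grid proves both claims. ∎

We drive $\bar z_i$ by the Brownian motion $\tilde W_i$ of (18). By the one-dimensional comparison theorem, an inequality $z_i\le\bar z_i$ persists as long as $1-e_i\ge a(z_i)$ whenever $z_i\ge\ell$. Reflection only pushes $\bar z_i$ upward. Similarly, a solution of (21) with $m=1$ stays below $z_i$ as long as $1-e_i\le a(z_i)$.

### B.5 Proof of Theorem 2(a) and (b)

By (17), all $z_i\le L^2$ at time $t_0$. Take $\ell=L^2$.

**(a)** Since $|\beta|\prec1/n$, the choice $a\equiv\frac12$ is valid while $z_i\le\omega n$. Lemma B.2 with $H=2\omega^5n$ gives
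$$\sum_i(z_i-5L^2)_+\le12H\qquad\text{for }s\le e^H.$$
In particular, no $z_i$ reaches $\omega n$. By (20),
$$\sum w_i^4\prec\frac\chi N+\frac{\chi H^2}{N^2}\prec\omega^{10},\qquad\sum(w_i^2-w_b^2)_+\prec\omega^5S.$$
Thus $T_1$ cannot occur before $s=e^H$. With Sections B.1 and B.3, this proves (a). The same argument with $H=L^2$ shows that all $z_i\le L^3$ at time $t=L$.

**(b)** Since $q\lesssim S$, the bracket in (19) is at most $-c'/n$ for a constant $c'>0$. Take $a(z)=\frac12+c'z/n$ and $H=2\omega^5N$. For $z\ge10L^2$, we have $A(z)-L^2\gtrsim z+z^2/n$. Lemma B.2 and (20) give
$$\sum w_i^4\prec\frac\chi{N^2}(N+nH)\prec\omega^5,\qquad\sum(w_i^2-w_b^2)_+\prec\omega^5S.$$
Again $T_1$ cannot occur before $s=e^H$. ∎

### B.6 Proof of Theorem 2(c)

Here $\beta=1/(4\Lambda)$ and $\omega^{-9}\le\Lambda\lesssim n\le\omega^{10}N$. Polynomial factors are therefore $e^{o(\Lambda)}$. From time $t=L$ onward, (19) reads
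$$e_i=(1+o(1))\beta z_i+o(1).$$
Restart the clock $s$ at that time, and fix a small $\delta>0$.

**Upper bound on $T_1$.** Use the lower comparison with
$$a_-(z)=1+\delta-(1-\delta)\beta z.$$
Its potential $A_-$, normalized by $A_-(0)=0$, is concave with maximum $(1+O(\delta))\Lambda$. From any starting point, the mean time for this process to reach $2N$ is at most
$$\int_0^{2N}z^{-1/4}e^{A_-(z)}\int_0^zz'^{-3/4}e^{-A_-(z')}\,dz'\,dz\le e^{(1+O(\delta))\Lambda}.$$
Before $T_1$, however, $z_1\le|u|^2<2N$. Markov's inequality therefore gives, with high probability,
$$T_1\le e^{(1+O(\delta))\Lambda}.\tag{22}$$

**Barrier crossings are rare.** Use the upper comparison with
$$\ell=L^3,\qquad z_c=(1-4\delta)/\beta,\qquad a(z)=\max(1-2\delta-\beta z,\ 2\delta).$$
It is valid for $z_i\le z_c$, and $A(z_c)=(1-O(\delta))\Lambda$.

Call a neuron *active* from a time when $z_i$ reaches $z_c$ until it next returns to $\ell$. An inactive neuron satisfies $z_i\le\bar z_i$, because each inactive period starts with $z_i\le\ell\le\bar z_i$. Activation thus requires $\bar z_i\ge z_c$. By Lemma B.2(a), with high probability no neuron becomes active before time $e^{(1-O(\delta))\Lambda}$.

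**Active periods are short.** Consider an active neuron at any stopping time.

- If $z_i\le z_c-1$, compare it with the upper diffusion started at $z_i$. Since $A$ is increasing, the scale function shows that this diffusion reaches $\ell$ before $z_c$ with probability at least $1/\mathrm{poly}$.
- If $z_i>z_c-1$, compare it with the lower diffusion started at $z_i$. This diffusion reaches $2N$ before $z_c-2$ with probability at least $e^{A_-(z_c-2)-\max A_-}/\mathrm{poly}=e^{-O(\delta)\Lambda}$.

In both cases the potential is concave on the interval. For each point $z$, there is then a side of $z$ on which the potential does not exceed its value at $z$. The Green density at $z$ is bounded by the speed density times the scale length of that side, which is polynomial. So both mean exit times are polynomial.

Consequently, within time $e^{O(\delta)\Lambda}$, the neuron becomes inactive or $T_1$ occurs with conditional probability at least $e^{-O(\delta)\Lambda}$. Repeating this trial $N^2e^{O(\delta)\Lambda}$ times reduces the failure probability to $e^{-N^2}$. Take a union bound over neurons and over integer starting times up to (22). With high probability, every active period before $T_1$ lasts at most $s_0=e^{O(\delta)\Lambda}$.

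**At most one neuron is active.** If two neurons are active simultaneously, two independent processes $\bar z_i,\bar z_j$ are at or above $z_c$ at some times in one interval of length $s_0$. By Lemma B.2(a), the probability that this happens before the time in (22) is at most
$$\mathrm{poly}\cdot e^{(1+O(\delta))\Lambda}\big(s_0e^{-(1-O(\delta))\Lambda}\big)^2\longrightarrow0.$$

**Identification of the exit.** Apply Lemma B.2(b) with $H=2\Lambda$. The inactive neurons satisfy $z_i\lesssim n$ and $\sum(z_i-L^4)_+\lesssim n$. By (20),
$$\sum_{\rm inactive}w_i^4\prec\frac\chi N+\frac1\chi\le2\omega^{10},\qquad\sum_{\rm inactive}(w_i^2-w_b^2)_+\prec\frac1S.\tag{23}$$
The single active neuron adds at most $\omega^4$ and $\omega^2$ to these sums. So $w$ stays strictly inside $\mathcal W$, and $T_1=T$.

By (23), only an active neuron can reach $|w_i|=\omega$. Therefore
$$e^{(1-O(\delta))\Lambda}\le T\le e^{(1+O(\delta))\Lambda}.$$
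Since $\delta$ is arbitrary, this proves the lifetime formula.

**Posterior mass.** By (23), until the first activation the readouts lie in
$$\mathcal W_0=\Big\{Q/2\le q\le2Q,\quad|w|_4\le\omega^2,\quad\sum(w_i^2-w_b^2)_+\le\omega^2S/2\Big\}.$$
Use as coordinates $q$, $w_1$ and the direction of $(w_2,\dots,w_N)$. With $q$ and the direction fixed, the posterior density of $w_1$ is proportional to $(q-w_1^2)^{(N-3)/2}Z(w)$.

Start from a point of $\mathcal W_0$, with $w_1\ge0$ by symmetry, and increase $w_1$ to $\omega$. The other readouts shrink, so the path stays in $\mathcal W$. By (3), the derivative of the log-density along it is
$$Nw_1\Big(\lambda_1-\sum_{j>1}\frac{w_j^2\lambda_j}{q-w_1^2}\Big)-\frac{(N-3)w_1}{q-w_1^2}\ge Nw_1\big(c''w_1^2-O(1/S)\big),$$
for a constant $c''>0$. Since $S\ge\omega^{-5}$, the density on $[\omega/2,\omega]$ exceeds the density at the starting point by a factor $e^{c'\omega^4N}$. Integrating gives $\pi(w\in\mathcal W_0)\le e^{-c'\omega^4N}$. ∎

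### B.7 Proof of Corollary 3

By reversibility,
$$\nu(\vartheta)=\inf_{g\in C_c^\infty(\Omega)}\frac{\pi\big(N^{-1}|\nabla_wg|^2+\vartheta|\nabla_vg|^2\big)}{\pi(g^2)}.$$
Changing $\vartheta$ by a polynomial factor changes $\nu$ by at most a polynomial factor. It suffices to treat the value of $\vartheta$ in Theorem 2.

The proof of (22) applies to every starting point in $\Omega$, with $t_0=0$. Indeed, unless the process has already exited, $q$ approaches $Q$ by time $L$, and the lower comparison needs no bound on the initial $z_i$. From every starting point, the process thus leaves $\Omega$ by time $e^{(1+O(\delta))\Lambda}$ with probability at least $\frac12$. Hence $\nu\ge e^{-(1+O(\delta))\Lambda}$.

Conversely, the prior conditioned on $|w|\le2$ has density at most $e^{\mathrm{poly}}$ with respect to $\pi$. The same bound holds at time $L$. The probability of then staying in $\Omega$ for a further time $t$ is at most $e^{\mathrm{poly}-\nu t}$. By Theorem 2(c) and Lemma B.1, this probability is at least $\frac12$ for $t=e^{(1-\delta)\Lambda}$. Hence $\nu\le\mathrm{poly}\cdot e^{-(1-\delta)\Lambda}$. ∎

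## C Teacher-student task

In this appendix, $\|a\|_p=(P^{-1}\sum|a_\alpha|^p)^{1/p}$ for vectors $a$. All statements hold with high probability over the data.

### C.1 Verification of the assumptions

Write $x_\alpha=\xi_\alpha/|\xi_\alpha|$, with standard Gaussian vectors $\xi_\alpha$. A superscript $\circ$ denotes quantities built from the rows $\xi_\alpha/\sqrt D$. Standard Gaussian bounds give
$$\|G\|\lesssim1+\bar\alpha,\qquad\|X-X^\circ\|\prec D^{-1/2},\qquad|y-y^\circ|\prec1,\qquad\max_{\alpha\ne\beta}|G_{\alpha\beta}|\prec D^{-1/2}.$$
The Hermite expansion of $\phi$ has only odd terms. Bounding the off-diagonal row sums of the terms of degree at least three gives
$$\|C-c_1^2G-c_*^2I\|\prec D^{-1/2}.$$
With the law of large numbers for the labels, this proves (A1). It also shows that $b_z$ and $Gb_z$ are within Euclidean distance $O_\prec(1)$ of
$$b_z^\circ=(c_1^2G^\circ+c_*^2+z)^{-1}y^\circ\qquad\text{and}\qquad G^\circ b_z^\circ.$$

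Given $s^\circ$, the law of $G^\circ$ is invariant under orthogonal maps that fix $s^\circ$ and $H_3(s^\circ)$. Let $a$ be any fixed linear combination of $b_z^\circ$, $G^\circ b_z^\circ$, $s^\circ$ and $H_3(s^\circ)$. Its component orthogonal to the last two vectors has a uniformly distributed direction. Those two vectors are nearly orthogonal, and their entries are polynomials of independent Gaussians. Hence
$$|a|_\infty\prec\|a\|_2,\qquad\|a\|_8\lesssim\|a\|_2,\tag{24}$$
with an absolute constant in the second bound.

For the uniformly distributed component, the first bound fails with probability at most $N^{-10}$. It therefore holds on a net of mesh $1/N$ in $z\in[0,N]$, and extends to that interval by continuity. For $z>N$, the Euclidean norm suffices. This proves (A2).

The non-linear part of $C(x)\cdot b_z$ is bounded by $O(1)\sum_\alpha|b_{z,\alpha}||x\cdot x_\alpha|^3$. Its $L^2(\mu)$ norm is $O(PD^{-3/2})=o(1)$. The squared distance of the teacher from linear functions tends to $6\epsilon^2$. This proves (ii).

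### C.2 Sign of the fourth cumulant

Assume the window in (iii), which forces $|\epsilon|\le M_0^{-10}$. Constants now depend only on $\phi$. Put $b=b_0$ and $p=c_1Gb$.

**The kernel residual.** The vector $\theta=c_1^2X^{\circ\mathsf T}b_0^\circ$ is a ridge estimator. It satisfies $c_*^2b_0^\circ=y^\circ-X^\circ\theta$ and
$$\theta-\sqrt De_*=\Big(X^{\circ\mathsf T}X^\circ+\frac{c_*^2}{c_1^2}\Big)^{-1}\Big(\epsilon X^{\circ\mathsf T}H_3(s^\circ)-\frac{c_*^2}{c_1^2}\sqrt De_*\Big).$$
The eigenvalues of $X^{\circ\mathsf T}X^\circ$ are $\asymp\bar\alpha$. Also $|X^{\circ\mathsf T}H_3(s^\circ)|\lesssim\sqrt P$, since $H_3$ is orthogonal to linear functions. Thus
$$|\theta-\sqrt De_*|\lesssim\big(|\epsilon|\sqrt P+\sqrt D\big)/\bar\alpha,$$
which proves the last claim of (iii). With (24), we also get
$$\|c_*^2b-\epsilon H_3(s)\|_8+\|c_1p-s\|_8\lesssim\frac{|\epsilon|}{\sqrt{\bar\alpha}}+\frac1{\bar\alpha}\lesssim\frac{|\epsilon|}{M_0},\qquad|b\cdot p|=|c_1||X^{\mathsf T}b|^2\lesssim D.\tag{25}$$

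**Decomposition.** Let $h=Xv$ with $v$ standard Gaussian. Put $\tilde\phi(h)=\phi(h)-c_1h$ and
$$W_j=\sum_\alpha b_\alpha p_\alpha^j\,\tilde\phi^{(j)}(h_\alpha).$$
Then $b\cdot\phi(h)=v\cdot c_1X^{\mathsf T}b+W_0$. In a joint cumulant, the linear term acts as a derivative along $c_1X^{\mathsf T}b$, which sends $W_j$ to $W_{j+1}$. Therefore
$$k_4=4\,\mathbb EW_3+12\operatorname{Var}W_1+12\operatorname{Cov}(W_0,W_2)+12\,\kappa_3(W_1,W_0,W_0)+\kappa_4(W_0).\tag{26}$$
By (25) and the Gaussian identity $\mathbb E[s^3H_3(s)]=6$,
$$4\,\mathbb EW_3=4c_3\sum_\alpha b_\alpha p_\alpha^3=P\Big(\frac{24\epsilon c_3}{c_*^2c_1^3}+O\Big(\frac{|\epsilon|}{M_0}\Big)\Big).$$
It remains to bound the other terms by $O(P|\epsilon|/M_0)$.

**Second-order terms.** The theorem of El Karoui (2010), applied to the kernel $z\mapsto z^2$, gives $\|G^{\circ2}-I-\mathbf 1\mathbf 1^{\mathsf T}/D\|\to0$ for the entrywise square. Normalizing the rows changes this matrix by $o(1)$ in norm. Higher entrywise powers of $G$ have norm at most $2$.

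The function $\tilde\phi'$ is even and centered, so
$$\operatorname{Cov}(\tilde\phi'(h))\preceq O(1)\,(I+\mathbf 1\mathbf 1^{\mathsf T}/D).\tag{27}$$
Since $\tilde\phi$ has Hermite degrees at least three, we obtain
$$\operatorname{Var}W_1\lesssim|bp|^2+\frac{(b\cdot p)^2}D\lesssim P\Big(\epsilon^2+\frac1{\bar\alpha}\Big),\qquad|\operatorname{Cov}(W_0,W_2)|\lesssim|b||bp^2|\lesssim P\epsilon^2.$$

**Higher-order terms.** We use the Gaussian tree formula (Abdesselam & Rivasseau, 1995). For smooth functions $F_1,\dots,F_m$ of a standard Gaussian vector, with derivatives of polynomial growth, it states that
$$\kappa_m(F_1,\dots,F_m)=\sum_{\text{trees }\mathcal T}\int_{[0,1]^{m-1}}\mathbb E\Big[\prod_{ij\in\mathcal T}(\nabla_{v^i}\cdot\nabla_{v^j})\prod_iF_i(v^i)\Big].$$
The sum is over trees on $\{1,\dots,m\}$, with one integration parameter per edge. The $v^i$ are jointly Gaussian, and each is standard. Their correlation is the smallest parameter on the path joining them. After Hölder's inequality, only their marginal laws matter.

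A leaf $W_0$ contributes the vector $g=G(b\tilde\phi'(h))$. A leaf $W_1$ contributes $g'=G(bp\phi''(h))$, which satisfies $|g'|\lesssim\bar\alpha|\epsilon|\sqrt P$.

Put $\sigma_\alpha^2=\sum_\beta G_{\alpha\beta}^2b_\beta^2$, so that $\|\sigma\|_4^2\le\|G\|\,\|b\|_4^2\lesssim\bar\alpha\epsilon^2$. Equation (27) and (A2) give $\mathbb Eg_\alpha^2\lesssim\sigma_\alpha^2+o(1)$. Moreover, $g_\alpha$ is centered and $O(\sqrt{\bar\alpha}\,\sigma_\alpha)$-Lipschitz, so $\mathbb Eg_\alpha^4\lesssim\bar\alpha^2\sigma_\alpha^4$. By Cauchy–Schwarz, $\mathbb E|g_\alpha|^3\lesssim\bar\alpha\sigma_\alpha^2(\sigma_\alpha+o(1))$.

Up to constants, the trees in (26) are bounded as follows.

| Tree | Bound | Order |
|---|---|---|
| three vertices, center $W_1$ | $\sum_\alpha\lvert b_\alpha p_\alpha\rvert\,\mathbb Eg_\alpha^2$ | $P\bar\alpha\lvert\epsilon\rvert^3$ |
| three vertices, center $W_0$ | $\mathbb E\lvert bg\rvert\cdot\sup\lvert g'\rvert$ | $P\bar\alpha^{3/2}\lvert\epsilon\rvert^3$ |
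| path on four vertices | $\lVert G\rVert\,\mathbb E\lvert bg\rvert^2$ | $P\bar\alpha^2\epsilon^4$ |
| star on four vertices | $\sum_\alpha\lvert b_\alpha\rvert\,\mathbb E\lvert g_\alpha\rvert^3$ | $P\bar\alpha^{5/2}\epsilon^4$ |

In the window $M_0/|\epsilon|\le\bar\alpha\le|\epsilon|^{-6/5}/M_0$, these terms and the second-order terms are all $O(P|\epsilon|/M_0)$. Choosing $M_0$ large proves Proposition 4(iii). ∎
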